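# CYCLIC $I_0$ PROJECTIONS BETWEEN DISJOINT CLASSES ON FINITE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm for a mixing distribution and the data augmentation method are both cyclic $I_0$ (maximum likelihood) projections between two convex classes. On finite spaces with positive kernels, both converge even when the classes are disjoint. We ask which other classes share this property. Replace the observed marginal of EM by a closed convex class $\mathcal M$ of laws on $N$ letters that contains a positive law. Call $\mathcal M$ safe if the projections converge, from every positive start, against every closed convex class of joint laws whose observed marginals are positive. We show that every such $\mathcal M$ is safe when $N\le3$. A linear family is safe exactly when it has at most one constraint, or describes grouped data, or describes grouped and truncated data. For $N\ge4$, a polytope of positive laws is safe exactly when each edge is parallel to an edge of the probability simplex or points at one of its vertices. The unsafe classes of these two kinds admit attracting cycles of every large period. Finally, if one class of the data augmentation method may be any convex class, then suitable binary kernels realize every Lipschitz self-map of a compact set of positive priors.

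*Key words and phrases:* Reverse information projection, EM algorithm, Data augmentation, Density ratio class, Periodic orbit.

## 1 Introduction

We begin with the notation needed to pose the question. The sample space $\mathcal X$ has $N$ letters and the parameter space $\Theta$ is finite. A *law* is a probability measure, and it is *positive* if it charges every point. Put
$$I_0(P,Q)=\sum Q\log(Q/P).$$
The $I_0$ projection $\Pi_{\mathcal T}Q$ of $Q$ on a class $\mathcal T$ minimizes $I_0(\cdot,Q)$ over $\mathcal T$. It is the maximum likelihood fit of $\mathcal T$ to $Q$.

For a positive Markov kernel $f(x,\theta)$, let $\mathcal C_f$ be the class of joint laws $\pi f=\pi(\theta)f(x,\theta)$, and let $m_\pi$ be the $\mathcal X$-marginal of $\pi f$. Shyamalkumar (1996) studies two operators on priors, each of which projects from $\mathcal C_f$ to a second class and back. For the EM operator $T_m$, the second class consists of the laws with $\mathcal X$-marginal $m$. For the data augmentation operator $W$ of Tanner & Wong (1987), it is the class $\mathcal C_g$ of laws with a given conditional $g$ of $\theta$ given $x$.

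With positive kernels and a positive start, both iterations converge whether or not the classes meet, but for unrelated reasons. The operator $T_m$ increases a likelihood, while $W$ is a positive Markov matrix. Is there a general principle behind these two facts, and if not, which classes force convergence?

Let $\mathcal M$ be a closed convex class of laws on $\mathcal X$ containing a positive law. This is assumed throughout. Let $\mathcal C_{\mathcal M}$ be the class of laws on $\mathcal X\times\Theta$ with $\mathcal X$-marginal in $\mathcal M$. A *partner* is a closed convex class $\mathcal C$ of laws on $\mathcal X\times\Theta$, for some finite $\Theta$, which contains a positive law and all of whose $\mathcal X$-marginals are positive. From a positive $Q_0\in\mathcal C$ define
$$P_n=\Pi_{\mathcal C_{\mathcal M}}Q_n,\qquad Q_{n+1}=\Pi_{\mathcal C}P_n. \tag{1}$$
We call $\mathcal M$ **safe** if these sequences converge for every partner and every such $Q_0$.

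When $\mathcal C=\mathcal C_f$, the iteration is $\pi_{n+1}=T_{m_n}(\pi_n)$ with $m_n=\Pi_{\mathcal M}m_{\pi_n}$. This is EM for a marginal known only to lie in $\mathcal M$. When $\Theta$ is a single point, (1) simply alternates between $\mathcal M$ and $\mathcal C$.

Our main results are Theorems 3.4 and 3.5, which determine all safe linear families and all safe polytopes of positive laws. Theorem 3.3 shows that every class on at most three letters is safe. Theorem 4.1 shows that two convex classes on four points can already produce chaos.

Earlier work covers neighbouring situations. Euclidean projections between two compact convex sets converge to a nearest pair (Cheney & Goldstein (1959)). Csiszár & Tusnády (1984) prove the analogue for the Kullback–Leibler divergence, and Bauschke, Combettes & Noll (2006) extend it to other Bregman distances; see also the survey of Censor & Zaknoon (2018). Those theorems alternate the *two different* projections of one divergence, so both half-steps decrease the same function. In (1) the half-steps decrease different functions. Bauschke & Noll (2002) treat repeated projections of the kind used in (1), for classes with a common positive law. A similar mismatch of objectives occurs in the wake–sleep algorithm (Ikeda, Amari & Nakahara (1999)). We know of no earlier classification for disjoint convex classes.

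Section 2 collects the facts on projections that we use. Section 3 gives a convergence criterion and a construction of periodic orbits, and shows that they are complementary for the two kinds of class above. Section 4 concerns data augmentation.

## 2 $I_0$ Projections

We write $E_p$ for expectation, $\langle a,b\rangle_p=E_p(ab)$, and $\delta_x$ for a point mass. The characterization in the next lemma is Lemma 2.5 of Shyamalkumar (1996).

**Lemma 2.1** *Let $\mathcal T$ be a closed convex class of laws on a finite set, containing a positive law $p^\circ$. Every positive law $q$ has a unique $I_0$ projection on $\mathcal T$. It is the positive $p\in\mathcal T$ such that*
$$E_{p'}(q/p)\le1\qquad\text{for all }p'\in\mathcal T .$$
*The map $\Pi_{\mathcal T}$ is Lipschitz on compact sets of positive laws.*

PROOF. The function $\sum q\log p$ is upper semicontinuous, finite exactly at positive $p$, and strictly concave there. This gives existence and uniqueness, and the display is the first order condition. Taking $p'=p^\circ$ gives $p\ge qp^\circ$. If $p,p'$ are the projections of $q,q'$, adding their first order conditions gives
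$$\sum \frac{q'(p-p')^2}{pp'}\le\sum\frac{(q-q')(p-p')}{p}.$$
The Lipschitz bound follows by Cauchy–Schwarz. □

For a positive law $q$ on $\mathcal X$, with $p=\Pi_{\mathcal M}q$, put $z(q)=q/p$. Then
$$E_pz(q)=1\ge E_{p'}z(q)\qquad\text{for all }p'\in\mathcal M. \tag{2}$$

**Lemma 2.2** *Let $Q$ be a positive joint law with marginals $q$ on $\mathcal X$ and $\pi$ on $\Theta$. Then $\Pi_{\mathcal C_{\mathcal M}}Q=Q/z(q)$ and $\Pi_{\mathcal C_f}Q=\pi f$.*

PROOF. Apply Lemma 2.1. In the first case the condition is (2). In the second it holds with equality. □

## 3 Convergence Results for $\mathcal C_{\mathcal M}$

The first two sub-sections give a sufficient and a necessary condition for safety. The next three apply them.

### 3.1 A Basic Inequality

For positive laws $q,q^*$ on $\mathcal X$, write $p,p^*$ for their projections on $\mathcal M$, and put $z=z(q)$, $z^*=z(q^*)$ and $\rho=z/z^*$. Consider the following condition on $\mathcal M$.

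**(C)** *For all such $q,q^*$ with $\rho\not\equiv1$, if $E_p\rho\le1$ then $E_{p^*}\log\rho<0$.*

Since $\log t<t-1$ for $t\neq1$, it is implied by

**(C′)** *For all such $q,q^*$, if $E_p\rho\le1$ then $E_{p^*}\rho\le1$.*

**Theorem 3.1** *If (C) holds, then $\mathcal M$ is safe. If $\bar P,\bar Q$ are the limits in (1), then $I_0(P_n,\bar P)$ decreases to zero, and the ratio of the $\mathcal X$-marginals of $\bar Q$ and $\bar P$ does not depend on $Q_0$.*

PROOF. The set $\mathcal Q$ of $\mathcal X$-marginals of the partner is a compact convex set of positive laws. Call $q^*\in\mathcal Q$ an *equilibrium* if
$$E_q(1/z^*)\le1\qquad\text{for all }q\in\mathcal Q. \tag{3}$$
An equilibrium exists by the argument of Hartman & Stampacchia (1966). Indeed, the map sending $q$ to the Euclidean projection of $q+1/z(q)$ on $\mathcal Q$ has a fixed point $q^*$ by Brouwer's theorem. There $\sum(q-q^*)/z^*\le0$ for all $q\in\mathcal Q$, which is (3).

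Fix any equilibrium $q^*$ and any $Q^*\in\mathcal C$ with marginal $q^*$. Put
$$P^*=Q^*/z^*,\qquad \psi(q)=-E_{p^*}\log\big(z(q)/z^*\big).$$
The left side of (3) equals $E_p\rho$. By (C), the continuous function $\psi$ is therefore non-negative on $\mathcal Q$ and vanishes only where $z(q)=z^*$.

Let $q_n$ be the marginal of $Q_n$. Lemmas 2.1 and 2.2 give
$$1\ge E_{Q^*}\frac{P_n}{Q_{n+1}}=E_{P^*}\left[\frac{z^*}{z(q_{n+1})}\,\frac{P_n}{P_{n+1}}\right].$$
By Jensen's inequality,
$$I_0(P_{n+1},P^*)\le I_0(P_n,P^*)-\psi(q_{n+1}). \tag{4}$$
Hence $\psi(q_n)\to0$.

Let $\bar Q$ be a limit point of $(Q_n)$, with marginal $\bar q$. Then $z(\bar q)=z^*$, so $\bar q$ is also an equilibrium. Thus (4) applies with $\bar P=\bar Q/z^*$ in place of $P^*$. The sequence $I_0(P_n,\bar P)$ is then non-increasing and tends to zero along a subsequence. So $P_n\to\bar P$. Every limit point of $z(q_n)$ equals $z^*$, and therefore $Q_n=z(q_n)P_n\to\bar Q$. The ratio of the limiting marginals is $z^*$, which was chosen independently of $Q_0$. □

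**Remark 3.1** Inequality (4), and its reuse at a limit point, are modelled on Csiszár & Tusnády (1984) and on Theorems 3.2 and 3.4 of Shyamalkumar (1996). Here the reference point comes from a fixed point theorem, since no objective function is available.

**Remark 3.2** If the two classes meet, the marginal of a common member is an equilibrium with $z^*\equiv1$. For such $z^*$, the conclusion of (C′) follows from (2). The proof then gives convergence for every $\mathcal M$. Safety is thus entirely a question about disjoint classes.

### 3.2 Periodic Orbits

Two kinds of linear family will be exceptional. Let $m_1,\dots,m_k$ be positive numbers with sum one. A **grouped family** is a class
$$\{p:\ p(B_j)=m_j,\ 1\le j\le k\},$$
where $B_1,\dots,B_k$ partition $\mathcal X$. A **truncated family** is a class
$$\{p:\ p(B_j)=m_j(1-p(B_0)),\ 1\le j\le k\},$$
where $B_0,B_1,\dots,B_k$ partition $\mathcal X$. Cells are non-empty. Both families have codimension $k-1$ in the simplex.

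In this sub-section $\mathcal M$ is a polytope, and $G$ is a face (possibly $\mathcal M$ itself) containing a positive law. Let $\bar G$ be the class of laws in the affine hull of $G$, and let $r$ be its codimension in the simplex. We call $G$ *irregular* if $r\ge2$ and $\bar G$ is neither a grouped nor a truncated family.

**Lemma 3.1** *Let $G$ be irregular and let $p$ lie in its relative interior. There is a positive $q\ne p$ with $\Pi_{\mathcal M}q=p$ and the following properties. The map $z(\cdot)$ is smooth near $q$. On $H=\{w:E_pw=E_qw=0\}$,*
$$z(q(1+w))=z(q)\big(1+Aw+O(|w|^2)\big), \tag{5}$$
*where $A:H\to H$ is a linear idempotent of rank $r-1$. The range and kernel of $A$ are not orthogonal for $\langle\cdot,\cdot\rangle_p$.*

PROOF. The law $p$ is positive. Let $L$ be the space of functions whose expectation is constant on $G$, so that $\dim L=r+1$. Let $U$ be its orthogonal complement for $\langle\cdot,\cdot\rangle_p$. The members of $G$ near $p$ are the laws $p(1+u)$ with $u\in U$ small.

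Let $Z$ be the set of positive non-constant $z\in L$ with $E_pz=1$ whose expectation is maximized over $\mathcal M$ exactly on $G$. Since $\mathcal M$ is a polytope, $Z$ is non-empty and open in $\{z\in L:E_pz=1\}$. For $z\in Z$, the law $q=pz$ projects to $p$ by Lemma 2.1.

For small $w$ with $E_qw=0$, consider the following equations for $u\in U$:
$$E_q\Big[v\,\frac{1+w}{1+u}\Big]=0\qquad\text{for all }v\in U .$$
They hold at $u=w=0$, and their linearization is $\langle v,w-u\rangle_q=0$. The implicit function theorem gives a smooth solution $u=Rw+O(|w|^2)$, where $R$ is the $\langle\cdot,\cdot\rangle_q$-orthogonal projection on $U$.

The equations say that $z'=z(1+w)/(1+u)$ lies in $L$. Also $E_pz'=E_{p(1+u)}z'=1$, so $z'\in Z$. Hence $p(1+u)$ is the projection of $q(1+w)$. This proves (5) with $A=I-R$. As $U\subset H$, the map $A$ preserves $H$, has kernel $U$, and has rank $(N-2)-(N-r-1)=r-1$.

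Suppose now that the range and kernel are $p$-orthogonal for every $z\in Z$. We show that $G$ is not irregular. The range is then $L\cap H$. It is also $q$-orthogonal to $U$, so
$$zb\in L\qquad\text{for all }z\in Z\text{ and all }b\in L\text{ with }E_pb=E_p(zb)=0. \tag{6}$$
Let $L_0=\{a\in L:E_pa=0\}$. For $u\in U$ define a symmetric operator $S_u$ on $L_0$ by $\langle S_ua,b\rangle_p=E_p(uab)$. By (6), every element of the open subset $Z-1$ of $L_0$ is an eigenvector of $S_u$. So $S_u$ is a scalar.

Let $a_1,\dots,a_r$ be an orthonormal basis of $L_0$. For $i\ne j$, the functions $a_ia_j$ and $a_i^2-a_j^2$ are orthogonal to $U$ and hence lie in $L$. Thus $L'=L+\mathbb Ra_1^2$ contains every product of two members of $L$. Given $j$, choose $i\ne j$. Then
$$a_ja_1^2=a_j(a_1^2-a_i^2)+a_i(a_ia_j)\in L'.$$
So $L\cdot L'\subset L'$, and $L'$ is the algebra generated by $L$. It therefore consists of the functions constant on the cells of a partition. If $L'=L$, then $\bar G$ is a grouped family.

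Otherwise $L'\cap U$ is spanned by some $u\ne0$. We have $S_u\neq0$, since $u$ is not orthogonal to all of $L'$. Scale $u$ so that $S_u=I$. For $a\in L_0$, the function $(u-1)a$ lies in $L'$ and is orthogonal to $L_0$ and to $1$. Hence
$$(u-1)a=t(a)\,u$$
for a linear functional $t$. Since $r\ge2$, some $a\ne0$ has $t(a)=0$, so $u=1$ at some letter. Evaluating there gives $t\equiv0$.

All members of $L_0$ therefore vanish wherever $u\ne1$. Such letters exist because $E_pu=0$. Let $B_0$ be the cell of one of them, and let $B_1,\dots,B_k$ be the other cells. Every $w\in L$ takes the value $E_pw$ on $B_0$. This is a non-trivial linear condition on $L'$, and $L$ is a hyperplane in $L'$, so the condition defines $L$. Thus $L$ is spanned by $1$ and the functions $1_{B_j}-m_j(1-1_{B_0})$, where $m_j=p(B_j)/(1-p(B_0))$. So $\bar G$ is a truncated family. □

**Theorem 3.2** *Let the polytope $\mathcal M$ have an irregular face of codimension $r$. The following hold for every sufficiently large integer $\ell$.*

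*(i) There is a partner with $|\Theta|=2$, a polytope of positive laws, for which (1) has an orbit of least period $\ell$. Every orbit starting close enough to this one joins it after one step.*

*(ii) If $r\ge3$, there is a positive kernel $f$ with $|\Theta|=3$ such that (1), with partner $\mathcal C_f$, has an orbit of least period $\ell$.*

PROOF. Take $p,q,H,A$ from Lemma 3.1. Orthogonality now refers to $\langle\cdot,\cdot\rangle_p$. Choose $u\in\ker A$ whose orthogonal projection $e_1$ on the range of $A$ has norm one. Let $\zeta$ be the $\ell$-th root of unity with least positive argument.

In each part we choose $w_1,w_2\in H$. We write $V$ for the matrix $V_{jk}=\langle w_j,Aw_k\rangle_p$, and $w_t=t_1w_1+t_2w_2$ for $t\in\mathbb R^2$. The same subscript convention applies to other pairs of functions.

(i) Put
$$d_j=1+j/\ell,\qquad c_1=\ell d_2|d_1-\zeta|^2,\qquad c_2=-\ell d_1|d_2-\zeta|^2,$$
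$$w_j=\ell^{-1/2}\big(e_1+(\ell c_j-1)u\big).$$
Then $V_{jk}=c_j$. Since $c_j=O(1/\ell)$, we have $w_j\to0$ as $\ell\to\infty$. With $D=\operatorname{diag}(d_1,d_2)$,
$$\det(\lambda D-I+V)=(\lambda d_1-1)(\lambda d_2-1)+c_1(\lambda d_2-1)+c_2(\lambda d_1-1).$$
This equals $d_1d_2(\lambda-\zeta)(\lambda-\bar\zeta)$, because the leading coefficients and the values at $1/d_1$ and $1/d_2$ agree. So $J=D^{-1}(I-V)$ has eigenvalues $\zeta,\bar\zeta$. The $J$-orbit $\mathcal O$ of a non-zero vector has exactly $\ell$ points.

Let $\Theta=\{-1,1\}$, and let $P,Q$ be the products of $p,q$ with the uniform law. For large $\ell$ there are functions $v_1,v_2$ on $\mathcal X$ whose Gram matrix is the identity minus that of $w_1,w_2$. The functions
$$h_j(x,\theta)=w_j(x)+\theta v_j(x)$$
are orthonormal in $L^2(P)$ and have mean zero under both $P$ and $Q$. Choose $b$ on $\mathcal X$ with $E_qb=0$ and $E_pb=1$. Let $\kappa(t)=\frac12\,t\cdot(D-I)t$, a positive definite form. For small $\varepsilon>0$ define the distinct positive laws
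$$Q^t=Q\big(1+\varepsilon h_t-\varepsilon^2\kappa(t)b\big),\qquad t\in\mathcal O,$$
and let $\mathcal C$ be their convex hull.

By (5) and Lemma 2.2, the projection of $Q^t$ on $\mathcal C_{\mathcal M}$ is
$$P^t=P\big(1+\varepsilon(h_t-Aw_t)+O(\varepsilon^2)\big).$$
Put $t'=Jt$, so that $t-Vt=Dt'$. For $s\in\mathcal O$,
$$\begin{aligned}
E_{Q^s}(P^t/Q^{t'})-1&=\sum(Q^s-Q^{t'})P^t/Q^{t'}\\
&=\varepsilon^2\big[(s-t')\cdot(t-Vt-t')-\kappa(s)+\kappa(t')\big]+O(\varepsilon^3)\\
&=-\varepsilon^2\kappa(s-t')+O(\varepsilon^3).
\end{aligned}$$
For small $\varepsilon$ this is negative whenever $s\ne t'$. By Lemma 2.1, $\Pi_{\mathcal C}P^t=Q^{Jt}$. These finitely many strict inequalities persist when the starting law $Q^t$ is slightly changed, which proves the last assertion of (i).

(ii) We use the usual bifurcation argument at a root of unity (see Iooss (1979)). Let $e_2$ be a unit vector in the range of $A$ orthogonal to $e_1$, and hence to $u$. Put $\eta^2=|1-\zeta|$ and
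$$w_1=\eta(e_1+\alpha_1u),\qquad w_2=\eta(e_1+e_2+\alpha_2u).$$
Then
$$V=\eta^2\begin{pmatrix}1+\alpha_1&1+\alpha_1\\1+\alpha_2&2+\alpha_2\end{pmatrix}.$$
For complex $\lambda$ near $\zeta$, determine $\alpha_1,\alpha_2$ by
$$\eta^4(1+\alpha_1)=|1-\lambda|^2,\qquad \eta^2(3+\alpha_1+\alpha_2)=2\operatorname{Re}(1-\lambda).$$
Then $J_\lambda=I-V$ has eigenvalues $\lambda,\bar\lambda$. At $\lambda=\zeta$ we get $\alpha_1=0$ and $\alpha_2=\eta^2-3$, so the $w_j$ are small when $\ell$ is large.

Let $\Theta$ have three points, and let $\varphi_1,\varphi_2$ be orthonormal with mean zero under the uniform law. Define a positive kernel and, for small $t$, a prior by
$$f(x,\theta)=q(x)\Big(1+\sum_jw_j(x)\varphi_j(\theta)\Big),\qquad \pi^t=(1+\varphi_t)/3 .$$
Then $m_{\pi^t}=q(1+w_t)$. By (5) and Lemma 2.2, one cycle multiplies $\pi^t(\theta)$ by
$$E_p\Big[\Big(1+\sum_jw_j\varphi_j(\theta)\Big)\big(1-Aw_t+O(|t|^2)\big)\Big]=1-\varphi_{Vt}(\theta)+O(|t|^2).$$
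In the coordinate $t$, one cycle is therefore a map $\Phi_\lambda(t)=J_\lambda t+O(|t|^2)$, smooth in $(t,\lambda)$.

Fix $t\neq0$. The function
$$\Psi(\varepsilon,\lambda)=\big(\Phi_\lambda^\ell(\varepsilon t)-\varepsilon t\big)/\varepsilon$$
extends smoothly to $\varepsilon=0$. Write $J_\lambda=(\operatorname{Re}\lambda)I+(\operatorname{Im}\lambda)K_\lambda$, so that $K_\lambda^2=-I$. Then
$$\Psi(0,\lambda)=\operatorname{Re}(\lambda^\ell-1)\,t+\operatorname{Im}(\lambda^\ell-1)\,K_\lambda t .$$
The vectors $t$ and $K_\zeta t$ are independent, and $\zeta$ is a simple root of $\lambda^\ell-1$. So $\Psi(0,\cdot)$ vanishes at $\zeta$ with invertible derivative. The implicit function theorem gives $\lambda(\varepsilon)\to\zeta$ with $\Psi(\varepsilon,\lambda(\varepsilon))=0$. For small $\varepsilon\ne0$, the point $\varepsilon t$ has least period $\ell$, because $J_\zeta^kt\ne t$ for $0<k<\ell$. □

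### 3.3 Case 1: At Most Three Letters

**Theorem 3.3** *If $N\le3$, every closed convex $\mathcal M$ containing a positive law is safe.*

PROOF. We verify (C′), using subscripts for values at letters. Suppose $E_p\rho\le1<E_{p^*}\rho$. The non-zero vector $p^*-p$ has sum zero and at most three coordinates. After relabelling it equals $c(\delta_1-\mu)$, where $c\ne0$ and $\mu$ is a law on the other letters. Recall that $z=\rho z^*$.

Suppose $c>0$. Our assumption and (2) give
$$\rho_1>E_\mu\rho,\qquad z_1^*\ge E_\mu z^*,\qquad \rho_1z_1^*\le E_\mu(\rho z^*). \tag{7}$$
So $\rho$ and $z^*$ have positive covariance under $\mu$. Hence $N=3$, and we may label the letters so that $\rho_2<\rho_3$ and $z_2^*<z_3^*$. By (7), $\rho_1>\rho_2$ and $z_1^*>z_2^*$. Also by (7),
$$\rho_1z_1^*\le\min(\rho_3E_\mu z^*,\,z_3^*E_\mu\rho)\le\min(\rho_3z_1^*,\,z_3^*\rho_1).$$
Thus $\rho$ and $z^*$ are similarly ordered on $\mathcal X$. Chebyshev's association inequality gives
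$$E_{p^*}\rho=E_{p^*}\rho\,E_{p^*}z^*\le E_{p^*}z\le1,$$
a contradiction.

If $c<0$, the inequalities in (7) are reversed and the covariance is negative. We may label the letters so that $\rho_2<\rho_3$ and $z_2^*>z_3^*$. Now $\rho_1z_1^*\ge\max(\rho_2z_1^*,z_3^*\rho_1)$, and we obtain $\rho_2\le\rho_1<\rho_3$ and $z_2^*>z_1^*\ge z_3^*$. Since $p$ is positive,
$$1=E_pz<E_p\rho\,E_pz^*\le1,$$
again a contradiction. □

### 3.4 Case 2: Linear Families

**Theorem 3.4** *Let $\mathcal M=\{p:E_pa_1=\dots=E_pa_r=0\}$ contain a positive law, with $a_1,\dots,a_r$ linearly independent. Then $\mathcal M$ is safe if and only if $r\le1$, or $\mathcal M$ is a grouped family, or $\mathcal M$ is a truncated family. Otherwise the conclusions of Theorem 3.2 hold.*

PROOF. Outside the listed cases, $\mathcal M$ is an irregular face of itself, and Theorem 3.2 applies.

In the listed cases we show that the sign of $E_{p'}\rho-1$ is the same for all positive $p'\in\mathcal M$. This gives (C′). The laws $p,p^*$ lie in the relative interior of $\mathcal M$. So by (2), both $z-1$ and $z^*-1$ lie in the span of the $a_i$.

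For a grouped family, which includes $r=0$, the function $\rho$ is constant on cells. Hence $E_{p'}\rho$ is constant on $\mathcal M$.

For a truncated family, $\rho$ takes a constant value $\rho_j$ on $B_j$, and $\rho_0=1$. Hence
$$E_{p'}\rho-1=(1-p'(B_0))\sum_{j\ge1}m_j(\rho_j-1).$$

For $r=1$, write $z=1+\lambda a_1$ and $z^*=1+\lambda^*a_1$. Then
$$E_{p'}\rho-1=(\lambda-\lambda^*)E_{p'}(a_1/z^*).$$
If $\lambda^*=0$ this vanishes. Otherwise $z^*$ is non-constant with $E_{p'}z^*=1$, and Jensen's inequality gives $\lambda^*E_{p'}(a_1/z^*)=1-E_{p'}(1/z^*)<0$ for every positive $p'\in\mathcal M$. □

### 3.5 Case 3: Polytopes of Positive Laws

**Theorem 3.5** *Let $N\ge4$ and let $\mathcal M$ be a polytope of positive laws. Then $\mathcal M$ is safe if and only if each of its edges is parallel to some $\delta_x-\delta_{x'}$ or lies on a line through some $\delta_x$. If it is not safe, then conclusion (i) of Theorem 3.2 holds, and so does conclusion (ii) when $N\ge5$.*

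PROOF. An edge has codimension $N-2\ge2$. A grouped family of this codimension has one cell of size two and all other cells of size one, so its direction is some $\delta_x-\delta_{x'}$. A truncated family of this codimension has only cells of size one, and it contains $\delta_x$ where $B_0=\{x\}$. Any edge not of the stated form is therefore irregular, and Theorem 3.2 applies.

For sufficiency we verify (C). The argument adapts the exchange proof of the greedy algorithm for generalized polymatroids (Frank & Tardos (1988)).

Adjoin a symbol $\circ$ to $\mathcal X$. Put $\delta_\circ=0$, and $y(\circ)=0$ for every function $y$ on $\mathcal X$. By hypothesis, the linear span of each edge contains $\delta_i-\delta_j$ for some distinct $i,j\in\mathcal X\cup\{\circ\}$. A *chamber* is the set of $y$ inducing a given strict order on $\mathcal X\cup\{\circ\}$ in which $\circ$ is neither highest nor lowest.

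*Step 1: each chamber selects a vertex.* For $y$ taking both signs, put
$$c(y)=\max_{p'\in\mathcal M}\frac{E_{p'}y^+}{E_{p'}y^-},\qquad \hat y=y^+-c(y)y^- .$$
The set $\Gamma(y)$ of maximizers is the face on which $E_{p'}\hat y$ attains its maximum, which is zero. The functions $y$ and $\hat y$ order $\mathcal X\cup\{\circ\}$ in the same way. If an edge lies in $\Gamma(y)$, its vector $\delta_i-\delta_j$ annihilates $\hat y$, so $y(i)=y(j)$. Hence $\Gamma(y)$ is a vertex when $y$ lies in a chamber.

Continuity of the ratio at the finitely many vertices gives $\Gamma(y')\subset\Gamma(y)$ for $y'$ near $y$. Chambers are connected, so each chamber $\sigma$ selects a single vertex $p_\sigma$. Moreover $p_\sigma\in\Gamma(y)$ whenever $y$ takes both signs and lies in the closure $\bar\sigma$.

*Step 2: neighbouring chambers.* Suppose the chambers $\tau,\tau'$ differ by exchanging two neighbours $i,j$, with $i$ above $j$ in $\tau'$. We claim that
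$$p_{\tau'}=\alpha p_\tau+\beta(\delta_i-\delta_j),\qquad\alpha>0,\quad\beta\ge0. \tag{8}$$
Choose $y\in\bar\tau\cap\bar\tau'$ whose only tie is $y(i)=y(j)$. It takes both signs, since $\circ$ is extreme in neither order. The face $\Gamma(y)$ contains both vertices, and each of its edges has $\delta_i-\delta_j$ in its span. Following a path of edges gives (8) with real $\alpha,\beta$.

Evaluating at a letter other than $i,j$ shows that $\alpha>0$. For $y'\in\tau'$ we have
$$0=E_{p_{\tau'}}\hat y'=\alpha E_{p_\tau}\hat y'+\beta\big(\hat y'(i)-\hat y'(j)\big).$$
Here $E_{p_\tau}\hat y'\le0$ and $\hat y'(i)>\hat y'(j)$, so $\beta\ge0$.

*Step 3: joining two chambers.* Let $\tau\ne\sigma$ be chambers. Some pair of neighbours in $\tau$ is ordered differently by $\sigma$. We claim that one such pair can be exchanged without making $\circ$ extreme.

Suppose not. By symmetry we may assume that $\tau$ begins $i,\circ,\dots$ from the top and that $\sigma$ puts $\circ$ above $i$. At least two letters lie below $\circ$ in $\tau$, so no other exchange makes $\circ$ extreme. All other neighbours in $\tau$ must then be ordered as in $\sigma$. This makes $\circ$ highest in $\sigma$, a contradiction.

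We can thus pass from any chamber $\sigma^*$ to any chamber $\sigma$ through chambers, removing one disagreement with $\sigma$ at each exchange. By (8), a positive multiple $\gamma p_\sigma$ equals $p_{\sigma^*}$ plus a non-negative combination of vectors $\delta_i-\delta_j$, each with $i$ above $j$ in $\sigma$ and below $j$ in $\sigma^*$. Therefore
$$E_{p_{\sigma^*}}(y-y^*)\le\gamma\,E_{p_\sigma}(y-y^*)\qquad\text{for }y\in\bar\sigma,\ y^*\in\bar\sigma^*. \tag{9}$$

*Step 4: condition (C).* Let $\rho\not\equiv1$ and $E_p\rho\le1$, so that $E_p\log\rho<0$. If $z^*\equiv1$, the conclusion of (C) follows from (2). The case $z\equiv1$ cannot occur, since (2) would give $E_p\log\rho=-E_p\log z^*\ge0$. We may therefore assume that $z-1$ and $z^*-1$ both take both signs. By (2), $p\in\Gamma(z-1)$ and $p^*\in\Gamma(z^*-1)$.

Every vertex $v$ of $\Gamma(z-1)$ is $p_\sigma$ for some chamber with $z-1\in\bar\sigma$. To see this, choose a function $h$ whose expectation is zero at $v$ and negative at all other vertices of $\mathcal M$. Then $\Gamma(z-1+\varepsilon h)=\{v\}$ for small $\varepsilon>0$, and the same holds at nearby points of chambers. Let $\varepsilon\to0$ and use the finiteness of the number of chambers. The same holds for $z^*$. Note also that $\log z$ lies in the same closed chambers as $z-1$.

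Since $E_p\log\rho<0$, some vertex of $\Gamma(z-1)$ gives $\log\rho$ negative expectation. Apply (9) with $y=\log z$ and $y^*=\log z^*$. It shows that every vertex of $\Gamma(z^*-1)$ does so too. Hence $E_{p^*}\log\rho<0$. □

**Remark 3.3** For $N\ge4$ we have not classified curved classes, nor polytopes that touch the boundary of the simplex and are not linear families. For these, Theorem 3.1 still gives a sufficient condition, and Theorem 3.2 gives a necessary one for the polytopes.

### 3.6 Applications

**Example 3.1** Projection on a linear family is the empirical likelihood fit of Owen (1988). Let $\mathcal X\subset\mathbb R$ with $N\ge4$. Fixing the mean at that of a positive law gives a safe class. Fixing both its mean $\mu$ and its variance $\sigma^2$ never does.

Indeed, the constraint functions separate the letters, so all cells would be singletons. A grouped family would then need $N=3$. A truncated family would need a letter at which $x-\mu$ and $(x-\mu)^2-\sigma^2$ both vanish.

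The two exceptional families of Theorem 3.4 are familiar ones. They describe the grouped and truncated data treated by Turnbull (1976) and by Dempster, Laird & Rubin (1977).

**Example 3.2** Let $\mathcal M$ consist of positive laws and be the core of a 2-alternating capacity, for instance an $\epsilon$-contamination class. Such a core is a base polytope, so its edges are parallel to vectors $\delta_x-\delta_{x'}$ (Fujishige (2005)), and it is safe. In this case the two Kullback–Leibler projections coincide (Huber & Strassen (1973)), so convergence also falls under Csiszár & Tusnády (1984).

**Example 3.3** A density ratio class (DeRobertis & Hartigan (1981)) consists of the normalizations of the vectors in a box $\{s:a\le s\le b\}$, with $a$ positive. The preimage of an edge of this class is a face of the box of positive dimension. The span of the edge therefore contains some $\delta_x$, and the edge lies on a line through $\delta_x$. So the class is safe.

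Here the two projections differ. If $q\notin\mathcal M$ projects to an interior point $p$ of such an edge, then $z(x)=1$ and $E_p\log z<0$. The other projection would require $\log z(x)=E_p\log z$. Thus the iteration is not an instance of the Csiszár–Tusnády scheme.

## 4 Data Augmentation Method

We now keep $\mathcal C_f$ and replace $\mathcal C_g$ by a compact convex class $\mathcal D$ of positive laws. Define $W_{\mathcal D}$ on positive priors by
$$\Pi_{\mathcal C_f}\Pi_{\mathcal D}(\pi f)=W_{\mathcal D}(\pi)f .$$
By Lemma 2.1, $W_{\mathcal D}$ is Lipschitz on compact sets of positive priors. On an invariant compact set, this is the only general restriction.

**Theorem 4.1** *Let $K$ be a compact set of positive laws on the finite set $\Theta$, and let $F:K\to K$ be Lipschitz. There is $\varepsilon_0>0$ with the following property. For every kernel $f$ on $\mathcal X=\{0,1\}$ with $0<f(1,\theta)\le\varepsilon_0$ for all $\theta$, some compact convex class $\mathcal D$ of positive laws has $W_{\mathcal D}=F$ on $K$.*

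PROOF. Put $\varepsilon_\theta=f(1,\theta)$ and take $\varepsilon_0\le1/4$. Let $2b$ be the least mass that a member of $K$ gives to a point. Let $d(\pi,\pi')<2$ be the Euclidean distance between $\sqrt\pi$ and $\sqrt{\pi'}$. Consider the equation
$$\log(1+e^s)-\varepsilon_\theta s=\log\frac{F(\pi)(\theta)}{b\sqrt{\pi(\theta)}} .$$
The right side is at least $\log2$. The left side equals $\log2$ at $s=0$ and has derivative at least $1/4$ for $s\ge0$. So there is a unique solution $s=s_\theta(\pi)\ge0$, and
$$|s_\theta(\pi')-s_\theta(\pi)|\le\Lambda\,d(\pi,\pi')$$
with $\Lambda$ depending only on $K$ and $F$. Define
$$P_\pi(x,\theta)=b\sqrt{\pi(\theta)}\,\exp\big((x-\varepsilon_\theta)s_\theta(\pi)\big).$$
This is a positive law with $\Theta$-marginal $F(\pi)$. Let $\mathcal D$ be the convex hull of the compact set $\{P_\pi:\pi\in K\}$.

For $\pi,\pi'\in K$, put $\Delta_\theta=s_\theta(\pi')-s_\theta(\pi)$ and $d=d(\pi,\pi')$. Then
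$$E_{P_{\pi'}}\frac{\pi f}{P_\pi}=\sum_\theta\sqrt{\pi(\theta)\pi'(\theta)}\,\sum_xf(x,\theta)\,e^{(x-\varepsilon_\theta)\Delta_\theta}.$$
Under $f(\cdot,\theta)$ the exponent has mean zero, variance at most $\varepsilon_0\Lambda^2d^2$, and modulus at most $2\Lambda$. Since $e^t\le1+t+\frac12t^2e^{|t|}$, the last display is at most
$$\big(1-\tfrac12d^2\big)\big(1+\tfrac12\varepsilon_0\Lambda^2e^{2\Lambda}d^2\big).$$
This is at most one when $\varepsilon_0\Lambda^2e^{2\Lambda}\le1$. Lemma 2.1 then gives $\Pi_{\mathcal D}(\pi f)=P_\pi$, and Lemma 2.2 gives $W_{\mathcal D}(\pi)=F(\pi)$. □

**Remark 4.1** Take $|\Theta|=2$, let $K$ be a segment, and let $F$ be affinely conjugate to $t\mapsto4t(1-t)$. Cyclic $I_0$ projections between two convex classes on four points then follow the chaotic logistic map exactly. Replacing $\mathcal C_f$ by $\{\pi f:\pi\in K\}$ leaves these orbits unchanged and makes both classes positive. By Theorem 3.3 with $|\Theta|=1$, four points is the minimum for positive classes.

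**Example 4.1** A cycle can be checked by hand. Let $\Theta=\{1,2\}$ and $f(1,\theta)=0.05$, and list $(x,\theta)$ in the order $(0,1),(0,2),(1,1),(1,2)$. Let $\mathcal D$ be the segment joining
$$P=(2,1,7,35)/45\qquad\text{and}\qquad P'=(1,2,35,7)/45 .$$
For $\pi=(4/5,1/5)$ we have $\pi f=(76,19,4,1)/100$ and $E_{P'}(\pi f/P)=0.962<1$. So $\pi f$ projects to $P$, whose $\Theta$-marginal is $(1/5,4/5)$. By symmetry, the next cycle returns to $\pi$.

## References

Bauschke, H.H., Combettes, P.L. & Noll, D. (2006). Joint minimization with alternating Bregman proximity operators. *Pacific J. Optim.* **2**, 401-424.

Bauschke, H.H. & Noll, D. (2002). The method of forward projections. *J. Nonlinear Convex Anal.* **3**, 191-205.

Censor, Y. & Zaknoon, M. (2018). Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529.

Cheney, W. & Goldstein, A.A. (1959). Proximity maps for convex sets. *Proc. Amer. Math. Soc.* **10**, 448-450.

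Csiszár, I. & Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions* **Suppl. 1**, 205-237.

Dempster, A.P., Laird, N.M. & Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39**, 1-38.

DeRobertis, L. & Hartigan, J.A. (1981). Bayesian inference using intervals of measures. *Ann. Statist.* **9**, 235-244.

Frank, A. & Tardos, É. (1988). Generalized polymatroids and submodular flows. *Math. Programming* **42**, 489-563.

Fujishige, S. (2005). *Submodular Functions and Optimization.* 2nd ed. Elsevier, Amsterdam.

Hartman, P. & Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Math.* **115**, 271-310.

Huber, P.J. & Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* **1**, 251-263.

Ikeda, S., Amari, S. & Nakahara, H. (1999). Convergence of the wake-sleep algorithm. *Adv. Neural Inf. Process. Syst.* **11**, 239-245.

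Iooss, G. (1979). *Bifurcation of Maps and Applications.* North-Holland, Amsterdam.

Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237-249.

Shyamalkumar, N.D. (1996). Cyclic $I_0$ projections and its applications in statistics. Technical Report 96-24, Department of Statistics, Purdue University.

Tanner, M.A. & Wong, W.H. (1987). The calculation of posterior distributions by data augmentation. *J. Amer. Statist. Assoc.* **82**, 528-540.

Turnbull, B.W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. Ser. B* **38**, 290-295.
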